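\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\law}{\xrightarrow{\ \mathcal L\ }}
\newcommand{\op}{o_{P}}
\newcommand{\Op}{O_{P}}

\begin{document}

\title{A short proof of the validity of empirical likelihood\\ on approximate regeneration blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regenerative block empirical likelihood cuts the path of a Harris Markov chain at estimated regeneration times and treats the pieces as independent observations. Its limit theory, due to Harari-Kermadec, rests on quantitative coupling estimates from the bootstrap literature and on the theorems of Qin and Lawless. We give a short proof that uses neither. With probability tending to one, the estimated blocks subdivide the i.i.d.\ blocks obtained by halving the minorization constant, and dominated convergence then disposes of the estimation error. Two elementary inequalities reduce the likelihood to least squares. The proof needs no fourth moments, no second derivatives and no condition on the initial law. We also specify the parameter set, which the original statement leaves open, and show by an example that it cannot be arbitrary.
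\end{abstract}

\noindent\textbf{Keywords:} empirical likelihood, Harris chain, Nummelin splitting, Wilks' theorem\\
\textbf{MSC codes:} 62G20, 62M05, 60J05

\section{Introduction}

Empirical likelihood (EL) turns an estimating equation into a likelihood ratio with a $\chi^2$ limit, so that confidence regions require no variance estimate \citep{ow88,ow90}. For independent data, \citet{qin94} extended it to point estimation and over-identified models. Dependent observations must first be grouped into blocks, which have a deterministic length in the method of \citet{kit97}.

A Markov chain offers another choice of blocks. The splitting of \citet{nu78} and \citet{an78} produces random times at which the chain starts afresh. These times depend on the transition density, and \citet{bc06} proposed to simulate them from an estimate of it. \citet{hk11} applied EL to the resulting blocks. The main result of that paper, its Theorem~4.1, gives the limit laws of the likelihood ratio, of the estimator and of the associated tests.

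The difficulty is that every estimated cut depends on the whole sample, so the blocks are not independent. The original proof, the only one known to us, has three layers. Lemmas~5.2 and~5.3 of \citet{bc06} compare the number, sum and squares of the estimated blocks with those of the exact blocks, under fourth moment conditions. The Lagrange multiplier is then bounded and expanded. Finally the results of \citet{qin94} are invoked for exact blocks and carried over to estimated ones. The coupling of Bertail and Cl\'emen\c con is still the tool used in recent work on approximate regeneration \citep{cc25}.

We replace the first layer by one observation. Generate all cuts from the same uniform variables, and split the chain once more with \emph{half} the minorization constant. This divides the path into i.i.d.\ cells whose endpoints are exact cuts and, with probability tending to one, estimated cuts as well. An estimation error can then only change the way a cell is subdivided, and its effect is bounded by an integrable function of that cell. For the other two layers, we bound the likelihood below by a trial multiplier and above by trial weights. No first order condition is ever solved.

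The comparison with half-rate cells is, to our knowledge, new in this problem. The other ingredients have precedents. Coupling exact and estimated splittings is the idea of \citet{bc06}, and drawing the cuts after the path is as in \citet{mty95}. That a central limit theorem, a consistent variance and a negligible maximum suffice for a $\chi^2$ limit goes back to \citet{ow90}; see \citet{hmv09}, and \citet{ps13} for deterministic bounds. Our trial weights are those of Euclidean likelihood \citep{abr07}, and \citet{nam26} also argues directly with linear weights. Trial multipliers are used for consistency by \citet{ns04}. The final projection argument is classical \citep[see][]{pp89}.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:regen} collects the standard facts on exact regeneration. Section~\ref{sec:harris} states the algorithm and the theorem, and compares the hypotheses with the original ones. Section~\ref{sec:example} shows why the parameter set must be restricted. The proofs are in the appendix.

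\section{Preliminary statement}\label{sec:prelim}

\subsection{Framework}

Let $X=(X_i)_{i\ge0}$ be a positive Harris recurrent chain on $(E,\mathcal E)$ with invariant probability $\mu$ and arbitrary initial law $\nu$. It has a transition density $\pi(x,y)$ with respect to a reference measure $dy$. As in \citet{hk11}, we fix a one-step small set: a set $S$ with $\mu(S)>0$ and a probability density $\phi$, vanishing off $S$, such that
\begin{equation}\label{minor}
\pi(x,y)\ge\delta\phi(y)\qquad\text{for all }x,y\in S,
\end{equation}
with $\delta>0$. We take for $\delta$ the largest such constant.

Blocks are identified with intervals of times. For such an interval $B$ and a function $f$ on $E$, let $\ell(B)$ be its length and $f(B)=\sum_{i\in B}f(X_i)$. Euclidean and operator norms are written $|\cdot|$, and a prime denotes transposition. The symbols $\op$ and $\Op$ refer to the chain started from $\nu$.

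\subsection{The estimating equation}

Let $m:E\times\R^p\to\R^r$ be measurable, with $r\ge p$, and put
\[
g(\theta)=\int m(x,\theta)\,\mu(dx),\qquad M(B,\theta)=\sum_{i\in B}m(X_i,\theta).
\]
The true parameter satisfies $g(\theta_0)=0$. With $\tau_S=\inf\{i\ge1:X_i\in S\}$, we use the following conditions, numbered as in the original paper.
\begin{description}
\item[H1] $\sup_{x\in S}\E_x\big[\big(\sum_{i=1}^{\tau_S}|m(X_i,\theta_0)|\big)^2\big]<\infty$.
\item[H2(a)] On a neighborhood $V$ of $\theta_0$, each $m(x,\cdot)$ is continuously differentiable, with derivative bounded in norm by a $\mu$-integrable function $N(x)$.
\item[H2(b)] The matrix $D=\int\dot m\,d\mu$ has rank $p$, where $\dot m(x)=\partial m(x,\theta_0)/\partial\theta$.
\end{description}
We call a parameter set $\Theta$ \emph{admissible} if it is a compact neighborhood of $\theta_0$, each $m(x,\cdot)$ is continuous on $\Theta$, the function $\sup_{\theta\in\Theta}|m(\cdot,\theta)|$ is $\mu$-integrable, and $\theta_0$ is the only zero of $g$ in $\Theta$.

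\section{The regenerative case}\label{sec:regen}

Let $(U_i)_{i\ge0}$ be i.i.d.\ uniform on $(0,1)$ and independent of $X$. Give time $i$ the \emph{mark}
\[
R_i=U_i\,\frac{\pi(X_i,X_{i+1})}{\delta\phi(X_{i+1})}\quad\text{if }X_i,X_{i+1}\in S,
\qquad R_i=+\infty\quad\text{otherwise}.
\]
Let $\mathcal F_i=\sigma(X_0,\dots,X_i,U_0,\dots,U_{i-1})$. For $0<t\le1$, condition~\eqref{minor} gives
\begin{equation}\label{split}
\PP(R_i\le t,\ X_{i+1}\in dy\mid\mathcal F_i)=t\delta\,\ind_{\{X_i\in S\}}\,\phi(y)\,dy.
\end{equation}
Call $i\ge1$ a \emph{$t$-cut} if $R_i\le t$. A \emph{$t$-block} is an interval $(i,j]$ between consecutive $t$-cuts.

Identity~\eqref{split} says that the $t$-cuts are the visits to the atom in Nummelin's splitting with constant $t\delta$. By Harris recurrence there are infinitely many. After a $t$-cut at time $i$, the chain restarts from $\phi$ independently of $\mathcal F_i$. Hence the $t$-blocks, each recorded with its states and with all its marks but the last, are i.i.d.

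We use three textbook facts; for the first two see \citet[Chapters~10 and~17]{mt09}. Here $f$ is a real $\mu$-integrable function.
\begin{description}
\item[Kac's formula.] A $t$-block $B$ satisfies $\E\,\ell(B)<\infty$ and $\E f(B)=\E\,\ell(B)\int f\,d\mu$.
\item[Ergodic theorem.] For every $\nu$, $n^{-1}\sum_{i=1}^nf(X_i)\to\int f\,d\mu$ a.s.
\item[Maxima.] If the $\xi_k$ are i.i.d.\ and $\E|\xi_1|^a<\infty$ with $a>0$, then $\max_{k\le n}|\xi_k|=o(n^{1/a})$ a.s.
\end{description}

The $1$-cuts and the $1$-blocks $B_1,B_2,\dots$ are called \emph{exact}. The number $l_n$ of exact blocks completed by time $n$ satisfies $l_n/n\to1/\E\,\ell(B_1)$ a.s. The vectors $Y_j=M(B_j,\theta_0)$ are centered by Kac's formula, and square integrable under \textbf{H1} (Lemma~\ref{lem:moment}). Put
\[
\Sigma=\E[Y_1Y_1']\,/\,\E\,\ell(B_1).
\]
Anscombe's theorem \citep[Chapter~1]{gut09} states that the central limit theorem for i.i.d.\ sums remains valid for a random number $l_n$ of terms when $l_n/n$ tends in probability to a positive constant. Together with the law of large numbers, it yields
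\begin{equation}\label{exact}
n^{-1/2}\sum_{j=1}^{l_n}Y_j\law\mathcal N(0,\Sigma),\qquad
n^{-1}\sum_{j=1}^{l_n}Y_jY_j'\to\Sigma\quad\text{a.s.}
\end{equation}
By the fact on maxima, the incomplete blocks at both ends are negligible, so $\Sigma$ is the covariance of the limit law of $n^{-1/2}\sum_{i=1}^nm(X_i,\theta_0)$. The same reasoning applies to $t$-blocks. Thus $\Sigma$ does not depend on the constant used to split the chain.

\section{The case of general Harris chains}\label{sec:harris}

\subsection{Algorithm}

Exact cuts cannot be drawn without knowing $\pi$. The procedure of \citet{hk11} substitutes an estimator $\pi_n$ computed from the data $X_1,\dots,X_{n+1}$. The last observation is needed to decide whether $n$ is a cut.

\begin{algorithm}[EL on estimated blocks]\ 
\begin{enumerate}
\item Compute $\delta_n=\inf_{x,y\in S}\pi_n(x,y)/\phi(y)$.
\item Independently given the data, declare each $i\in\{1,\dots,n\}$ with $X_i,X_{i+1}\in S$ an \emph{estimated cut} with probability $\delta_n\phi(X_{i+1})/\pi_n(X_i,X_{i+1})$.
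\item Split $\{1,\dots,n\}$ after each estimated cut, into intervals $\widehat B_0,\dots,\widehat B_{\hat l_n+1}$, the last possibly empty. Discard the two \emph{end pieces} $\widehat B_0$ and $\widehat B_{\hat l_n+1}$.
\item With sums over $1\le j\le\hat l_n$, compute
\[
\hat r_n(\theta)=\inf\Big\{-\sum_j\log(\hat l_nw_j):\ w_j>0,\ \sum_jw_j=1,\ \sum_jw_jM(\widehat B_j,\theta)=0\Big\}.
\]
\end{enumerate}
\end{algorithm}

We set $\hat r_n(\theta)=+\infty$ if $\delta_n\le0$, if no block is retained, or if no weights are feasible. The estimator $\hat\theta$ is any random point of $\Theta$ with $\hat r_n(\hat\theta)\le\inf_\Theta\hat r_n+\op(1)$, for instance an exact minimizer. Statements about non-measurable extrema are read in outer probability.

\subsection{Main theorem}

Two conditions bear on the construction of the blocks.
\begin{description}
\item[H3] $\sup_{x,y\in S}|\pi_n(x,y)-\pi(x,y)|\to0$ in probability.
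\item[H4] $\inf_S\phi>0$.
\end{description}

\begin{theorem}\label{main}
Assume \textbf{H1}, \textbf{H3} and \textbf{H4}, and let $\Sigma$ be invertible.
\begin{enumerate}
\item[(a)] We have $2\hat r_n(\theta_0)\law\chi^2_r$. In the just-identified case the limit is thus $\chi^2_p$.
\end{enumerate}
Assume also \textbf{H2(a)} and \textbf{H2(b)}. Then every sufficiently small closed ball centered at $\theta_0$ is admissible, and the following hold for every admissible $\Theta$.
\begin{enumerate}
\item[(b)] The estimator $\hat\theta$ is consistent, and
$\sqrt n(\hat\theta-\theta_0)\law\mathcal N\big(0,(D'\Sigma^{-1}D)^{-1}\big)$.
\item[(c)] We have $2\hat r_n(\theta_0)-2\hat r_n(\hat\theta)\law\chi^2_p$ and, if $r>p$, $2\hat r_n(\hat\theta)\law\chi^2_{r-p}$.
\item[(d)] If $\theta_0=(\gamma_0,\beta_0)\in\R^q\times\R^{p-q}$, then
\[
2\inf_{\beta:\,(\gamma_0,\beta)\in\Theta}\hat r_n(\gamma_0,\beta)-2\hat r_n(\hat\theta)\law\chi^2_q .
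\]
\end{enumerate}
Consequently, the confidence regions for $\theta_0$ and $\gamma_0$ obtained by comparing the likelihood ratios in (a), (c) and (d) with the $1-\alpha$ quantiles of their limits have asymptotic level $1-\alpha$.
\end{theorem}

\begin{remark}[Hypotheses]
Condition \textbf{H1} is the condition $\mathbf{H1}(S,2,m)$ of \citet{hk11}, and our \textbf{H3} follows from the mean square version assumed there. The remaining hypotheses of that paper are not needed. These are the return time conditions $\mathbf{H0}(S,2)$ and $\mathbf{H0}(S,4,\nu)$, the fourth moment condition $\mathbf{H1}(S,4,\nu,m)$, the bounds \textbf{H5} on the densities, the second derivative condition \textbf{H2(c)}, and the integrable bound \textbf{H2(d)} on $|m|^3$.

Avoiding third moments also closes a gap. To apply \citet{qin94}, the original proof bounds $|M(B,\theta)|^3$ by $\sum_{i\in B}|m(X_i,\theta)|^3$, which fails in general. In our proof $M(B,\theta)$ need not even be square integrable for $\theta\ne\theta_0$.
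\end{remark}

\begin{remark}[The parameter set]\label{rem:theta}
The original statement does not define $\Theta$, and it is false if $\Theta$ is arbitrary (Section~\ref{sec:example}). The result of \citet{qin94} on which it relies concerns the minimizer over the ball of radius $n^{-1/3}$ about $\theta_0$. Theorem~\ref{main} covers this local estimator with no added hypothesis: by (b), the infimum over the shrinking ball is within $\op(1)$ of the infimum over a small fixed ball. Likewise, on any neighborhood $\Theta$ of $\theta_0$ whatever, the limit laws in (b)--(d) hold as soon as the minimizers involved are consistent. Admissibility is a standard condition under which we prove global consistency as well.
\end{remark}

\section{An illustrative example}\label{sec:example}

The distinction between local and global EL estimators already matters for independent data \citep{lc23}. Let the $X_i$ be i.i.d.\ uniform on $E=S=[-1,1]^2$ and take $\pi_n=\pi=\phi=1/4$, so that all blocks have length one. Put
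\[
m(x,\theta)=x-\psi(\theta),\qquad\psi(\theta)=\frac{(\theta,\theta^3)'}{1+\theta^4},\qquad\theta\in\R.
\]
Every hypothesis of \citet[Theorem~4.1]{hk11} holds, with $V=\R$, and $\theta_0=0$ is the only zero of $g$. Let $Z_n=(n\Sigma)^{-1/2}\sum_jM(\widehat B_j,0)$, which is asymptotically standard normal in $\R^2$.

The set $[-1,1]$ is admissible and $D=(-1,0)'$, so formula~\eqref{proj} of the appendix gives $\inf_{|\theta|\le1}2\hat r_n=Z_{n,2}^2+\op(1)$. The substitution $\vartheta=1/\theta$ exchanges the coordinates of $\psi$. In the exchanged model, (b) shows that the minimizer over $|\vartheta|\le1$ is nonzero with probability tending to one. Hence $\inf_{|\theta|\ge1}2\hat r_n=Z_{n,1}^2+\op(1)$.

For $\Theta=\R$ we therefore have $\PP(|\hat\theta|>1)\to1/2$, and $2\hat r_n(\hat\theta)$ converges in law to the minimum of two independent $\chi^2_1$ variables. Both (b) and (c) fail.

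\section{Conclusion}

The first order theory of EL on estimated regeneration blocks follows from the classical limit theorems, once the blocks are seen to subdivide i.i.d.\ cells. The resulting Lemma~\ref{lem:blocks} does not mention EL, and it equally justifies studentizing a sample mean by the estimated blocks. The argument is qualitative. Unlike the coupling estimates that it replaces, it gives no rate of convergence.

\begin{thebibliography}{99}\small

\bibitem[Antoine et~al.(2007)]{abr07}
Antoine, B., Bonnal, H., and Renault, E. (2007), On the efficient use of the informational content of estimating equations: implied probabilities and Euclidean empirical likelihood, \emph{J. Econometrics}, 138, 461--487.

\bibitem[Athreya and Ney(1978)]{an78}
Athreya, K.B., and Ney, P. (1978), A new approach to the limit theory of recurrent Markov chains, \emph{Trans. Amer. Math. Soc.}, 245, 493--501.

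\bibitem[Bertail and Cl\'emen\c con(2006)]{bc06}
Bertail, P., and Cl\'emen\c con, S. (2006), Regenerative block bootstrap for Markov chains, \emph{Bernoulli}, 12, 689--712.

\bibitem[Choi and Ciolek(2025)]{cc25}
Choi, K., and Ciolek, G. (2025), Wild regenerative block bootstrap for Harris recurrent Markov chains, arXiv:2510.17648.

\bibitem[Gut(2009)]{gut09}
Gut, A. (2009), \emph{Stopped Random Walks}, 2nd ed., Springer.

\bibitem[Harari-Kermadec(2011)]{hk11}
Harari-Kermadec, H. (2011), Regenerative block empirical likelihood for Markov chains, arXiv:1102.3107.

\bibitem[Hjort et~al.(2009)]{hmv09}
Hjort, N.L., McKeague, I.W., and Van Keilegom, I. (2009), Extending the scope of empirical likelihood, \emph{Ann. Statist.}, 37, 1079--1111.

\bibitem[Kitamura(1997)]{kit97}
Kitamura, Y. (1997), Empirical likelihood methods with weakly dependent processes, \emph{Ann. Statist.}, 25, 2084--2102.

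\bibitem[Liang and Chen(2023)]{lc23}
Liang, H., and Chen, J. (2023), Global consistency of empirical likelihood, arXiv:2303.16410.

\bibitem[Meyn and Tweedie(2009)]{mt09}
Meyn, S.P., and Tweedie, R.L. (2009), \emph{Markov Chains and Stochastic Stability}, 2nd ed., Cambridge University Press.

\bibitem[Mykland et~al.(1995)]{mty95}
Mykland, P., Tierney, L., and Yu, B. (1995), Regeneration in Markov chain samplers, \emph{J. Amer. Statist. Assoc.}, 90, 233--241.

\bibitem[Namkoong(2026)]{nam26}
Namkoong, H. (2026), Empirical likelihood for directionally differentiable functionals, arXiv:2603.27743.

\bibitem[Newey and Smith(2004)]{ns04}
Newey, W.K., and Smith, R.J. (2004), Higher order properties of GMM and generalized empirical likelihood estimators, \emph{Econometrica}, 72, 219--255.

\bibitem[Nummelin(1978)]{nu78}
Nummelin, E. (1978), A splitting technique for Harris recurrent Markov chains, \emph{Z. Wahrsch. Verw. Gebiete}, 43, 309--318.

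\bibitem[Owen(1988)]{ow88}
Owen, A.B. (1988), Empirical likelihood ratio confidence intervals for a single functional, \emph{Biometrika}, 75, 237--249.

\bibitem[Owen(1990)]{ow90}
Owen, A.B. (1990), Empirical likelihood ratio confidence regions, \emph{Ann. Statist.}, 18, 90--120.

\bibitem[Pakes and Pollard(1989)]{pp89}
Pakes, A., and Pollard, D. (1989), Simulation and the asymptotics of optimization estimators, \emph{Econometrica}, 57, 1027--1057.

\bibitem[Peng and Schick(2013)]{ps13}
Peng, H., and Schick, A. (2013), Empirical likelihood approach to goodness of fit testing, \emph{Bernoulli}, 19, 954--981.

\bibitem[Qin and Lawless(1994)]{qin94}
Qin, J., and Lawless, J. (1994), Empirical likelihood and general estimating equations, \emph{Ann. Statist.}, 22, 300--325.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Lemmas for the blocks}

The first lemma is the usual geometric trials bound.

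\begin{lemma}\label{lem:moment}
Let $f_0=|m(\cdot,\theta_0)|$ and $0<t\le1$. Under \textbf{H1}, a $t$-block $B$ satisfies $\E[f_0(B)^2]<\infty$.
\end{lemma}

\begin{proof}
Start the chain at a point of $S$. Let $0=T_0<T_1<\cdots$ be its visits to $S$, and put $\xi_k=f_0((T_k,T_{k+1}])$. By \textbf{H1}, $\E[\xi_k^2\mid\mathcal F_{T_k}]\le K$ for a constant $K$. For $k\ge1$, the event $G_k$ that none of $T_1,\dots,T_{k-1}$ is a $t$-cut belongs to $\mathcal F_{T_k}$, and has probability $(1-t\delta)^{k-1}$ by~\eqref{split}. If $\tau$ is the first $t$-cut, Minkowski's inequality gives
\[
\big\|f_0((0,\tau])\big\|_{L^2}\le\Big\|\xi_0+\sum_{k\ge1}\xi_k\ind_{G_k}\Big\|_{L^2}
\le\sqrt K\Big(1+\sum_{k\ge1}(1-t\delta)^{(k-1)/2}\Big)<\infty.
\]
Given the event $\{R_0\le t\}$, of probability $t\delta>0$, the path on $(0,\tau]$ has the law of a $t$-block.
\end{proof}

The next lemma is the only place where $\pi_n$ appears. Put $\widehat Y_j=M(\widehat B_j,\theta_0)$ for $1\le j\le\hat l_n$.

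\begin{lemma}\label{lem:blocks}
Assume \textbf{H1}, \textbf{H3} and \textbf{H4}.
\begin{enumerate}
\item[(i)] For every $\mu$-integrable $f:E\to[0,\infty)$, $\max_{0\le j\le\hat l_n+1}f(\widehat B_j)=\op(n)$.
\item[(ii)] We have
\[
\max_j|\widehat Y_j|=\op(\sqrt n),\qquad
n^{-1/2}\sum_j\widehat Y_j\law\mathcal N(0,\Sigma),\qquad
n^{-1}\sum_j\widehat Y_j\widehat Y_j'=\Sigma+\op(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The cells.} Carry out step~2 of the algorithm with the variables $U_i$, which does not change its law. A time $i\le n$ with $X_i,X_{i+1}\in S$ is then an estimated cut exactly when
\[
R_i\le\frac{\delta_n}{\delta}\cdot\frac{\pi(X_i,X_{i+1})}{\pi_n(X_i,X_{i+1})}.
\]
Since $\pi\ge\delta\inf_S\phi>0$ on $S^2$, \textbf{H3} gives $\sup_{S^2}|\pi_n/\pi-1|=\op(1)$, and hence $\delta_n/\delta=1+\op(1)$. Fix $0<\varepsilon<1/2$. With probability tending to one, for all $1\le i\le n$,
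\begin{equation}\label{sandwich}
R_i\le1-\varepsilon\quad\Longrightarrow\quad i\text{ is an estimated cut}\quad\Longrightarrow\quad R_i\le1+\varepsilon .
\end{equation}
We work on this event. The $\frac12$-cuts divide the positive integers into \emph{cells}: a finite initial interval $C_0$, followed by the i.i.d.\ $\frac12$-blocks $C_1,C_2,\dots$. Each $\frac12$-cut up to time $n$ is both an exact and an estimated cut. So in both divisions of $\{1,\dots,n\}$, every piece, end pieces included, lies in one of $C_0,\dots,C_n$.

\emph{Maxima and sums.} By Kac's formula $\E f(C_1)<\infty$, so $\max_{0\le k\le n}f(C_k)=o(n)$ a.s. This proves~(i). Put $F_k=f_0(C_k)$. Lemma~\ref{lem:moment} gives $\E F_1^2<\infty$, so $\max_{0\le k\le n}F_k=o(\sqrt n)$ a.s., which proves the first claim in~(ii). The sums $\sum_j\widehat Y_j$ and $\sum_{j\le l_n}Y_j$ are each equal to $\sum_{i=1}^nm(X_i,\theta_0)$ minus two end pieces. They differ by at most $4\max_{0\le k\le n}F_k$, and the second claim follows from~\eqref{exact}.

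\emph{Squares.} Call a cell \emph{ambiguous} if it contains a mark in $[1-\varepsilon,1+\varepsilon]$. The last mark of a cell is at most $1/2$ and plays no role in this definition. Thus the pairs $(F_k,\ind_{\{C_k\text{ ambiguous}\}})$, $k\ge1$, are i.i.d. By~\eqref{sandwich}, a cell that is not ambiguous contains the same retained blocks in both divisions. In any cell $C_k$, the blocks of either division contribute at most $F_k^2$ in norm to the sum of outer products, because the norms of their sums add up to at most $F_k$. Therefore
\[
\frac1n\Big|\sum_j\widehat Y_j\widehat Y_j'-\sum_{j\le l_n}Y_jY_j'\Big|
\le\frac2n\sum_{k=0}^nF_k^2\,\ind_{\{C_k\text{ ambiguous}\}}
\xrightarrow{\text{a.s.}}2\,\E\big[F_1^2\,\ind_{\{C_1\text{ ambiguous}\}}\big].
\]
Almost surely $C_1$ is finite and no mark equals $1$. By dominated convergence, the last expectation tends to $0$ as $\varepsilon\downarrow0$. The left side does not depend on $\varepsilon$, so it is $\op(1)$, and \eqref{exact} gives the third claim.
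\end{proof}

\subsection{A lemma for the likelihood}

\begin{lemma}\label{lem:el}
For $y_1,\dots,y_l\in\R^r$, put $s=\sum_jy_j$, $\Gamma=\sum_jy_jy_j'$ and
\[
\rho=\inf\Big\{-\sum_j\log(lw_j):\ w_j>0,\ \sum_jw_j=1,\ \sum_jw_jy_j=0\Big\}\in[0,\infty].
\]
\begin{enumerate}
\item[(i)] We have $|s|\le(2\rho+\frac12)\big(\sum_j|y_j|^2\big)^{1/2}$.
\item[(ii)] If $\Gamma$ is invertible and $\eta=\max_j|s'\Gamma^{-1}y_j|\le\frac12$, then $|2\rho-Q|\le2\eta Q$, where $Q=s'\Gamma^{-1}s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Recall that $|\log(1+a)-a+a^2/2|\le|a|^3$ for $|a|\le1/2$. Let $\lambda\in\R^r$ be such that all $a_j=\lambda'y_j$ exceed $-1$. For feasible weights,
\[
\sum_j\log\big(lw_j(1+a_j)\big)\le\sum_j\big(lw_j(1+a_j)-1\big)=0.
\]
Hence $\rho\ge\sum_j\log(1+a_j)$.

(i) We may assume $s\ne0$. Let $v=(\sum_j|y_j|^2)^{1/2}$ and $\lambda=s/(2v|s|)$. Then $\sum_ja_j^2\le1/4$, so $\rho\ge\sum_j(a_j-a_j^2)\ge|s|/(2v)-1/4$.

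(ii) Take $\lambda=\Gamma^{-1}s$. Then $\sum_ja_j=\sum_ja_j^2=Q$, so $\rho\ge Q/2-\eta Q$. Moreover $\sum_j(1-a_j)y_j=s-\Gamma\lambda=0$, so the weights $w_j=(1-a_j)/(l-Q)$ are feasible. They give
\[
\rho\le-\sum_j\log(1-a_j)+l\log(1-Q/l)\le(Q+Q/2+\eta Q)-Q=Q/2+\eta Q.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{main}(a)}

Replacing $m$ by $\Sigma^{-1/2}m$ preserves the hypotheses and leaves $\hat r_n$ unchanged. From now on we assume $\Sigma=I$. Put
\[
y_j(\theta)=n^{-1/2}M(\widehat B_j,\theta),\qquad Z_n=\sum_jy_j(\theta_0).
\]
For the vectors $y_j(\theta)$, the number $\rho$ of Lemma~\ref{lem:el} is $\hat r_n(\theta)$. At $\theta_0$, Lemma~\ref{lem:blocks}(ii) gives $s=Z_n\law\mathcal N(0,I)$, $\Gamma=I+\op(1)$ and $\max_j|y_j|=\op(1)$. So $\eta=\op(1)$, and Lemma~\ref{lem:el}(ii) yields $2\hat r_n(\theta_0)=|Z_n|^2+\op(1)\law\chi^2_r$.\qed

\subsection{Proof of Theorem~\ref{main}(b)--(d)}

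\paragraph{Step 1: linearization.}
Write $u=\theta-\theta_0$ and $h=\sqrt n\,u$, and define a remainder $e$ by
\[
m(x,\theta)=m(x,\theta_0)+\dot m(x)u+|u|\,e(x,\theta),\qquad e(x,\theta_0)=0 .
\]
On a closed ball about $\theta_0$ inside $V$, \textbf{H2(a)} shows that $e(x,\cdot)$ is continuous and bounded by $2N(x)$. Dominated convergence gives $g(\theta)=Du+o(|u|)$. As $D$ is injective, there is $c>0$ such that, near $\theta_0$,
\begin{equation}\label{ident}
|g(\theta)|\ge c\,|u|.
\end{equation}
Also $|m(x,\theta)|\le f_0(x)+|u|N(x)$ there. Hence small closed balls are admissible.

Now let $\Theta$ be any admissible set. Since $g$ is continuous and has no other zero on this compact set, \eqref{ident} holds on all of $\Theta$ after decreasing $c$. Each $e(x,\cdot)$ is continuous on $\Theta$. The function $L=N+\sup_\Theta|e(\cdot,\theta)|$ is finite and $\mu$-integrable, because $|u|$ is bounded below outside the ball.

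The averages $n^{-1}\sum_{i=1}^ne(X_i,\theta)$ converge a.s.\ to $\int e(x,\theta)\mu(dx)$ uniformly on $\Theta$. Indeed, by dominated convergence and compactness, $\Theta$ is covered by finitely many relatively open balls on each of which the oscillation of $e(x,\cdot)$ has arbitrarily small $\mu$-mean. It suffices to apply the ergodic theorem to these oscillations and at the centers. The averages of $\dot m$ converge to $D$. By Lemma~\ref{lem:blocks}(i) for $f=L$, removing the end pieces changes these averages by $\op(1)$, uniformly in $\theta$. Thus
\begin{equation}\label{sum}
\sum_jy_j(\theta)=Z_n+\sqrt n\,g(\theta)+\op(1)\,|h|.
\end{equation}
Moreover $|y_j(\theta)-y_j(\theta_0)|\le|h|L(\widehat B_j)/n$, so
\begin{equation}\label{square}
\sum_j|y_j(\theta)-y_j(\theta_0)|^2\le|h|^2\cdot\frac{\max_jL(\widehat B_j)}n\cdot\frac1n\sum_{i=1}^nL(X_i)=\op(1)\,|h|^2 .
\end{equation}
In both formulas the $\op(1)$ terms are uniform on $\Theta$.

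\paragraph{Step 2: quadratic approximation.}
Let $\theta_n$ be any random point of $\Theta$ and $h_n=\sqrt n(\theta_n-\theta_0)$. We claim that if either $h_n=\Op(1)$ or $\hat r_n(\theta_n)=\Op(1)$, then
\begin{equation}\label{quad}
2\hat r_n(\theta_n)=|Z_n+Dh_n|^2+\op(1).
\end{equation}

Suppose that $h_n=\Op(1)$, and consider the vectors $y_j(\theta_n)$. By~\eqref{sum}, $s=Z_n+Dh_n+\op(1)$. By~\eqref{square} and the Cauchy--Schwarz inequality, the properties $\Gamma=I+\op(1)$ and $\max_j|y_j|=\op(1)$ pass from $\theta_0$ to $\theta_n$. Lemma~\ref{lem:el}(ii) gives~\eqref{quad}.

Suppose instead that $\hat r_n(\theta_n)=\Op(1)$. In Lemma~\ref{lem:el}(i), bound the left side from below by \eqref{ident} and \eqref{sum}. Bound the right side from above by \eqref{square} and $\sum_j|y_j(\theta_0)|^2=\Op(1)$. This gives
\[
\big(c-\op(1)\big)|h_n|-|Z_n|\le\Op(1)\big(\Op(1)+\op(1)|h_n|\big).
\]
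Hence $h_n=\Op(1)$, and the first case applies.

\paragraph{Step 3: projection.}
Let $\mathcal T$ be a linear subspace of $\R^p$ and $P_{\mathcal T}$ the orthogonal projection of $\R^r$ onto $D\mathcal T$. Define $h_n^*\in\mathcal T$ by $Dh_n^*=-P_{\mathcal T}Z_n$. For $h\in\mathcal T$,
\begin{equation}\label{pyth}
|Z_n+Dh|^2=|(I-P_{\mathcal T})Z_n|^2+|D(h-h_n^*)|^2 .
\end{equation}
Let $\theta_n$ minimize $\hat r_n$ over $\Theta\cap(\theta_0+\mathcal T)$ up to $\op(1)$. Since $h_n^*=\Op(1)$, the point $\theta_0+h_n^*/\sqrt n$ lies in this set with probability tending to one. Applying~\eqref{quad} to that point gives
\[
2\hat r_n(\theta_n)\le|(I-P_{\mathcal T})Z_n|^2+\op(1).
\]
In particular $\hat r_n(\theta_n)=\Op(1)$, so \eqref{quad} applies to $\theta_n$ too. Comparison with~\eqref{pyth} forces $D(h_n-h_n^*)=\op(1)$. Therefore
\begin{equation}\label{proj}
h_n=h_n^*+\op(1),\qquad
2\inf_{\Theta\cap(\theta_0+\mathcal T)}\hat r_n=|(I-P_{\mathcal T})Z_n|^2+\op(1).
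\end{equation}

For $\mathcal T=\R^p$ we obtain $\sqrt n(\hat\theta-\theta_0)=-(D'D)^{-1}D'Z_n+\op(1)$. The limit law is $\mathcal N(0,(D'D)^{-1})$, which is (b) once the normalization is undone.

Finally let $P$ and $P_0$ be the projections for $\mathcal T=\R^p$ and $\mathcal T=\{0\}\times\R^{p-q}$. By~\eqref{proj} and the proof of~(a), the two statistics in (c) and the statistic in (d) are equal, up to $\op(1)$, to
\[
|PZ_n|^2,\qquad|(I-P)Z_n|^2,\qquad|(P-P_0)Z_n|^2 .
\]
The three matrices are orthogonal projections, of ranks $p$, $r-p$ and $q$. Since $Z_n\law\mathcal N(0,I)$, this proves (c) and (d). The coverage statements follow because the limiting distribution functions are continuous.\qed

\end{document}
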